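# Noise Gives Gated Recurrent Units Long Range Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite recurrent networks are widely expected to forget exponentially fast, especially when their memory is noisy. We prove that the standard GRU behaves otherwise. Once Gaussian noise of any positive variance is added to its state, almost every GRU, of any width, either has no stationary regime or forgets no faster than a power law. Under the same noise, every LSTM forgets exponentially. We then compute the exponent exactly on an explicit open set of three-unit GRUs. It is the root of a trigonometric equation in six ratios of update gate weights. It does not depend on the noise level, the inputs or any other weight, and it yields every Hurst exponent in $(1/2,1)$. Under isotropic noise, three is the smallest block size at which a factorized GRU can be stationary on a set of weights of positive measure.

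## Introduction

A stationary process has Long Range Dependence (LRD) when its correlations are not summable. Belletti, Beutel, Jain and Chi [1] asked whether the state of an LSTM [2] or a GRU [3] can have this property. They argued that it cannot under a condition that makes gradients vanish, since a sigmoid gate with a bounded argument always leaks. Viewing the memory as a noisy channel, they proposed block diagonal, or factorized, networks to make it redundant. They left provably LRD architectures as a goal.

We show that the GRU is already such an architecture when its memory is noisy. We study the recursion

$$h(t)=\Phi_\theta\big(x(t),h(t-1)\big)+\xi(t),$$

where $\Phi_\theta$ is the usual cell and $\xi$ is Gaussian white noise.

The gates of a GRU read its memory directly. Noise occasionally carries the memory out of the cube $[-1,1]^d$, to a region where some update gates are almost perfectly shut. The shut units accumulate noise, which can shut their gates further. Far from the origin the state therefore moves like a Brownian motion in a cone. The time it spends there has a power-law tail, with an exponent set by the angles of the cone. No weight needs to be tuned to a critical value. The gates of an LSTM see its memory only through a $\tanh$, which rules this mechanism out.

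### Contributions and organization of the paper

1. **GRUs and LSTMs forget differently.** Section 1 proves that every noisy LSTM forgets exponentially and that almost no noisy GRU does (Proposition 1.2 and Theorem 1.1).
2. **Exact exponents without fine tuning.** Section 2 gives an explicit open set of three-unit GRUs and an explicit function $p$ of their weights. For $p>2$, the mutual information across a lag $t$ is $t^{1-p/2+o(1)}$. For $2<p<4$, a $\tanh$ read-out has Hurst exponent $3/2-p/4$. For $p>4$, the state itself has finite variance and is LRD (Theorem 2.1). All weights may be arbitrarily small. Theorem 2.2 treats two units with correlated noise.
3. **Consequences for architectures.** Section 3 applies these results to language models and to factorized networks.

### Related work

Earlier results on finite networks point to short memory. Maass and Sontag [4] showed that noisy networks with a bounded state forget their remote past. Zhao et al. [5] proved geometric ergodicity when the transition map satisfies $\|\Phi(z)\|\le a\|z\|+b$ with $a<1$, and applied this to RNNs and LSTMs. Our Proposition 1.2 is in their spirit and serves as a point of comparison. Almost every GRU violates their condition. Lin and Tegmark [6] contrasted the exponential decay of mutual information in finite Markov models with the power laws of natural data. Greaves-Tunnell and Harchaoui [7] tested whether trained networks turn white noise into LRD and found no evidence that they do. Injecting noise into the hidden state is studied as a regularizer in [8].

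Known routes to long memory use an explicit fractional filter [5] or a growing number of units [9, 10, 11, 12]. The closest in spirit is that of Krishnamurthy, Can and Schwab [13], who showed that switch-like update gates make wide random networks marginally stable. Our networks have fixed size and finite weights, and their power laws have no cutoff.

Our methods come from probability. We use Brownian motion in cones [14], the harmonic functions of Varadhan and Williams for oblique reflection in a wedge [15], and the supermartingale approach to passage times of [16]. Matching such functions across several planar pieces follows the treatment of critical polling systems by MacPhee and Menshikov [17].

# 1 LONG RANGE DEPENDENCE IN NOISY NETWORKS

This section reduces questions about memory to questions about excursions of the state, and then compares the two cells.

## 1.1 The noisy GRU

The state $h(t)\in\mathbb R^d$ evolves by

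$$\begin{aligned}
\text{Update gate:}\quad &u(t)=\sigma\big(W^u_xx(t)+W^u_hh(t-1)+b^u\big), &&(1)\\
\text{Context update:}\quad &m(t)=(1-u(t))\odot h(t-1)+u(t)\odot\tilde h(t), &&(2)\\
\text{Noise:}\quad &h(t)=m(t)+\xi(t). &&(3)
\end{aligned}$$

The candidate $\tilde h(t)\in[-1,1]^d$ is a function of $(x(t),h(t-1))$. The reset gate and the candidate weights enter only through it, and are arbitrary throughout.

The input $x(t)$ lies in a fixed bounded set and is drawn from a law that may depend on $h(t-1)$. This covers i.i.d. inputs as well as a model that samples its own tokens. The noise $\xi(t)\sim\mathcal N(0,\Sigma)$, with $\Sigma$ positive definite, is independent of $x(t)$ and of the past. It is *isotropic* if $\Sigma=\nu^2I$.

Thus $h(t)$ is a Markov chain, with kernel $P$. Its transition density is bounded above, and is bounded away from zero on bounded sets. Hence the chain is irreducible and aperiodic, and balls are small sets [18]. There is at most one stationary law $\pi$, and it has a positive density.

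We write $h\to m\to h'=m+\xi$ for one step, use subscripts for coordinates, and put $\langle h\rangle=1+|h|$. Positive constants $c,C$ may depend on the network and on the exponents under discussion, but not on the state, the time or the input value. A quantity is *negligible* if it is $O(|h|^{-N})$ for every $N$.

Set $A=-W_h^u$ and $y=Ah$. Since inputs are bounded,

$$u_i\asymp\min(1,e^{-y_i}),\qquad 1-u_i\le Ce^{y_i}.\tag{4}$$

For large $h$, we call gate $i$ *shut* if $y_i\ge c|h|$, in which case $m_i-h_i$ is negligible. We call it *open* if $y_i\le-c|h|$, in which case $|m_i|\le2$.

The distance $\delta$ to the cube satisfies $\delta(m)\le\delta(h)$. Expanding in the noise gives $E\,\delta(h')^{2j}\le\delta(h)^{2j}+C(1+\delta(h)^{2j-2})$ for integers $j\ge1$. Induction on $j$ and Jensen's inequality then give, for every $k>0$,

$$E_h|h(t)|^k\le C_k(\langle h\rangle^2+t)^{k/2}.\tag{5}$$

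## 1.2 Measuring memory

**Definition 1.1** *Hurst exponent: A stationary scalar process $Y$ has Hurst exponent $H$ if $\mathrm{Var}\big(\sum_{t=1}^nY(t)\big)=n^{2H+o(1)}$.*

If $H>1/2$, the correlations are not summable, so the process is LRD in the sense of [1].

**Definition 1.2** *Memory exponent: Let $p>2$ and let $S$ be a linear form. The network has memory exponent $p$ along $S$ if it has a stationary law, under which the following hold.*

- *(a) $I(h(0);h(t))=t^{1-p/2+o(1)}$. Bounded functions of the state have covariances of size at most $t^{1-p/2+o(1)}$.*
- *(b) If $p<4$, then $\tanh S(h(t))$ has Hurst exponent $3/2-p/4$.*
- *(c) If $4<p<6$, then the state has finite variance, $\|\mathrm{Cov}(h(0),h(t))\|\le t^{2-p/2+o(1)}$, and $S(h(t))$ has Hurst exponent $2-p/4$.*

## 1.3 From excursions to memory

**Definition 1.3** *Escape and return:*

*$(E_q)$ holds along $S$ if there is $c>0$ with the following property for all large $n$. From any point of the unit ball, with probability at least $cn^{-q/2}$, the chain reaches a persistent state before it returns to that ball. A state is persistent if, starting from it, $S(h(t))\ge c\sqrt n$ for all $0\le t\le2n$ with probability at least $c$.*

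*$(R_q)$ holds if there are a function $V(h)\asymp|h|^q$ and a stopping time $1\le T\le4$ such that, for all large $h$,*

$$E_hV(h(T))\le V(h)-c|h|^{q-2}.\tag{6}$$

**Lemma 1.1** *Escape gives lower bounds: Suppose $(E_q)$ holds and a stationary law exists. Then $q\ge2$, and for large $n$,*

$$I(h(0);h(n))\ge cn^{1-q/2},\qquad \mathrm{Var}\sum_{t=1}^n\tanh S(h(t))\ge cn^{3-q/2}.$$

*If the state has finite variance, then $\mathrm{Var}\sum_{t=1}^nS(h(t))\ge cn^{4-q/2}$. In all cases the maximal correlation between square-integrable functions of $h(0)$ and of $h(t)$ equals $1$ for every $t$.*

**Proof 1.1** Take $c$ from $(E_q)$ and put $D=\{S\ge c\sqrt n\}$. For large $n$ this set misses the unit ball $K$. Let $B$ be the set of states from which the chain stays in $D$ at times $0,\dots,n$ with probability at least $c/2$. From a persistent state, for each $j\le n$, the Markov property gives

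$$P\big(h(0),\dots,h(j)\in D,\ h(j)\in B\big)\ge c/2.$$

An excursion from $K$ therefore makes at least $c'n^{1-q/2}$ visits to $B$ on average. By Kac's formula, $\pi(B)\ge c'\pi(K)n^{1-q/2}$. In particular $q\ge2$.

For $h\in B$ we have $P^n(h,D)\ge c/2$, whereas $\pi(D)\to0$. So the relative entropy of $P^n(h,\cdot)$ with respect to $\pi$ is bounded below on $B$. Integrating over $h$ gives the information bound.

With stationary probability at least $c\pi(B)/2$, all of $h(1),\dots,h(n)$ lie in $D$. On this event the two sums exceed their means by amounts of order $n$ and $n^{3/2}$. This gives the variance bounds.

Finally, suppose the maximal correlation at lag $t$ is $\rho<1$. Splitting functions into their means and centered parts shows that $1_{K^c}P^t1_{K^c}$ has norm at most $\pi(K^c)+\rho\,\pi(K)<1$ on $L^2(\pi)$. The probability of avoiding $K$ for $n$ steps would then decay exponentially, contradicting the previous paragraph. ■

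Let $\mathrm{tv}(t)$ be the total variation distance between the stationary law of $(h(0),h(t))$ and $\pi\otimes\pi$.

**Lemma 1.2** *Total variation controls information: If $\pi$ has a finite moment of some positive order, then $I(h(0);h(t))\le C\,\mathrm{tv}(t)\log(2/\mathrm{tv}(t))$ for $t\ge1$.*

**Proof 1.2** Let $L$ be the density of the joint law with respect to $\pi\otimes\pi$. Transition densities are bounded, so $L(h,h')\le C/\pi(h')$. The moment assumption and Hölder's inequality give $\int\pi(h)^{1-\epsilon}dh<\infty$ for some $\epsilon>0$. Thus $EL^\epsilon\le C$ under the joint law, uniformly in $t$.

Now use $L\log L\le(L-1)_+(1+\log_+L)$ and split at $\log L=M$. This gives $I\le(1+M)\mathrm{tv}(t)+Ce^{-\epsilon M/2}$. Take $M=(2/\epsilon)\log(1/\mathrm{tv}(t))$. ■

We will use the following theorem of Tuominen and Tweedie [19]. Consider an irreducible aperiodic chain, a small set $K$ with return time $\tau\ge1$, a function $f\ge1$ and a number $k\ge0$. Suppose that

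$$\sup_{h\in K}E_h\sum_{t<\tau}(1+t)^kf(h(t))<\infty .$$

Then a stationary law exists, $\pi(f)<\infty$, and $t^k\sup_{|g|\le f}|\lambda P^tg-\pi g|\to0$ for every probability $\lambda$ on $K$.

**Lemma 1.3** *Return gives upper bounds: If $(R_q)$ holds with $q>2$, then a stationary law exists, $\pi(\langle h\rangle^{q-2})<\infty$, and $\mathrm{tv}(t)\le Ct^{1-q/2}$. If $q>4$, then also $\|\mathrm{Cov}(h(0),h(t))\|\le Ct^{2-q/2}$.*

**Proof 1.3** Let $K$ be a ball outside which (6) holds. Starting outside $K$, iterate the stopping time. Let $Y_j$ be the value of $V$ after $j$ iterations, and let $N$ be the first iteration that ends in $K$. Before $N$, the drift of $Y_j$ is at most $-cY_j^{1-2/q}$. Summing gives $E\sum_{j<N}Y_j^{1-2/q}\le CY_0$.

The map $Y\mapsto(Y^{2/q}+z)^{q/2}$ is increasing and concave for $z\ge0$, and $(Y-cY^{1-2/q})^{2/q}\le Y^{2/q}-2c/q$. By Jensen's inequality, $(Y_j^{2/q}+2cj/q)^{q/2}$ is a supermartingale up to $N$. Hence $EN^{q/2}\le CY_0$.

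Use $T\le4$ and (5) for the intermediate times, and for the first step when $h\in K$. We obtain, for all $h$,

$$E_h\Big[\tau^{q/2}+\sum_{t<\tau}\langle h(t)\rangle^{q-2}\Big]\le C\langle h\rangle^q.\tag{7}$$

If $s,k\ge0$ and $s+2k=q-2$, then $(1+t)^k\langle h\rangle^s\le(1+t)^{q/2-1}+\langle h\rangle^{q-2}$. So the cited theorem applies with $f=\langle h\rangle^s$. The case $k=0$ gives the stationary law and its moment.

By the uniform boundedness principle, applied to signed measures on $K$, we have $|P^tg|\le C(1+t)^{-k}$ on $K$ whenever $|g|\le f$ and $\pi g=0$. Decomposing at $\tau$ and using (7),

$$\big|P^tg(h)-E_h[g(h(t));\tau>t]\big|\le Ct^{-k}+CP_h(\tau>t/2)\le C(\langle h\rangle^2/t)^k.\tag{8}$$

Likewise $P_\pi(\tau>t)\le Ct^{1-q/2}$. Taking $s=0$ and integrating against $\pi$ bounds $\mathrm{tv}(t)$.

For $q>4$ take $s=1$. The error (8) contributes $O(t^{-(q-3)/2})$ to the covariance. By Hölder's inequality, the remaining term is at most

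$$CE_\pi[\langle h(0)\rangle\langle h(t)\rangle;\tau>t]\le CP_\pi(\tau>t)^{(q-4)/(q-2)}\le Ct^{2-q/2}.\qquad ■$$

**Proposition 1.1** *Criterion for the exponent: Let $p>2$. Suppose $(E_q)$ holds along $S$ for all $q>p$ close to $p$, and $(R_q)$ holds for all $q<p$ close to $p$. Then the memory exponent along $S$ is $p$.*

**Proof 1.4** Lemma 1.1 gives the lower bounds. Lemmas 1.2 and 1.3 give the upper bounds on information and covariances. Summing covariances bounds the variances. Let $q\to p$ from each side. ■

## 1.4 Analysis of the noisy LSTM

We take the LSTM without peepholes, as in [1]. Nondegenerate Gaussian noise is added after each step to its state $z=(\mathsf c,h)$, which consists of the cell and the output.

**Proposition 1.2** *Every noisy LSTM forgets exponentially: For all weights there is a stationary law. The covariance and the mutual information between $z(0)$ and $z(t)$ decay exponentially.*

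**Proof 1.5** Whatever $z(0)$ is, $h(1)$ is a bounded vector plus Gaussian noise. So the forget gate $f(2)$ of the second step satisfies $E\|f(2)\|_\infty^2\le\lambda<1$, uniformly in $z(0)$. Also

$$|\mathsf c(2)|\le\|f(2)\|_\infty|\mathsf c(0)|+C+|\xi(1)|+|\xi(2)|.$$

Thus $V=1+|z|^2$ satisfies $P^2V\le\lambda'V+C$ with $\lambda'<1$. By Jensen's inequality $\sqrt V$ satisfies an inequality of the same form. Sublevel sets are small, so the geometric ergodic theorem [18, Chapters 15–16] applies. It gives $\pi(V)<\infty$ and $|P^tg-\pi g|\le Ce^{-ct}\sqrt V$ for $|g|\le\sqrt V$. This bounds the covariance and $\mathrm{tv}(t)$. The proof of Lemma 1.2 applies unchanged. ■

## 1.5 Analysis of the noisy GRU

**Definition 1.4** *Trap: Let $J$ be a nonempty set of units. An open convex cone $\Gamma\subset\mathbb R^J$ is a trap if every nonzero point of its closure, extended by zero outside $J$, has $y_i>0$ for $i\in J$ and $y_i<0$ for $i\notin J$.*

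Consider Brownian motion in $\mathbb R^J$ with the covariance of $\xi_J$. Let $p_\Gamma<\infty$ be the degree of its positive homogeneous harmonic function in $\Gamma$ that vanishes on the boundary. A half-line has $p_\Gamma=1$. A planar wedge has $p_\Gamma=\pi/\omega$, where $\omega$ is its angle after whitening the noise.

We use the following consequence of the heat kernel expansion in cones [14]. Let $B,B'$ be closed balls in $\Gamma$, and let $L\ge1$. From any point of $B$, with probability at least $cL^{-p_\Gamma}$, the motion stays in $\Gamma$ until time $L^2$ and is then in $LB'$. For a half-line this follows from the reflection principle.

**Lemma 1.4** *Traps give escape: If $\Gamma$ is a trap and $S$ is positive on $\Gamma$, then $(E_q)$ holds along $S$ for every $q>p_\Gamma$.*

**Proof 1.6** Take $B'$ in the interior of $B$. Fix an integer $L\ge2$ for which the probability above is at least $3L^{-q}$. By compactness of $B$, it remains at least $2L^{-q}$ when the path is required to stay in a suitable fixed compact subset of $\Gamma$.

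Say that $h$ is *at scale $\rho$* if $h_J\in\rho B$ and $|h_i|\le\sqrt\rho$ for $i\notin J$. Start at a large integer scale $\rho$, and realize the partial sums of $\xi_J$ as a Brownian motion at integer times. With probability at least $L^{-q}$, the rescaled Brownian event occurs and the next $L^2\rho^2$ noise vectors all have norm at most $\sqrt\rho/2$.

On this event, induction on time shows that the gates in $J$ stay shut and the others stay open. So $h_J$ follows the Brownian path up to a negligible error, and the chain arrives at scale $L\rho$ without visiting the unit ball.

One step from the unit ball reaches a fixed large scale $\rho_0$ with probability bounded below. By iteration, a scale $\rho\ge\sqrt n$ is reached with probability at least $cn^{-q/2}$. From there, the same comparison keeps $h/\rho$ close to $B$ for $2\rho^2$ steps with probability bounded below. Such a state is persistent. ■

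**Theorem 1.1** *Almost no noisy GRU forgets exponentially: Suppose some column of $W_h^u$ has no zero entry. Let the width, the other weights, the input law and $\Sigma$ be arbitrary. If a stationary law exists, then*

$$I(h(0);h(t))\ge t^{-k}\quad\text{for some }k<\infty\text{ and all large }t,$$

*and the maximal correlation between $h(0)$ and $h(t)$ is $1$ at every lag.*

*If $d\le2$, the noise is isotropic and $W^u_h$ has no zero entry, then no stationary law exists.*

**Proof 1.7** Suppose column $i$ has no zero entry. Put $v^i=\mathrm{sign}(A_{ii})e_i$ and $J_i=\{j:(Av^i)_j>0\}$. Then $i\in J_i$, and a narrow cone around $v^i$ in $\mathbb R^{J_i}$ is a trap. Lemmas 1.4 and 1.1 prove the first claim.

Now let $d\le2$. If some $J_i$ is a singleton, its trap has $p_\Gamma=1$. Otherwise $d=2$, and both coordinates of $y$ are positive on the closed quadrant spanned by $v^1$ and $v^2$, except at the origin. A slightly wider wedge is then a trap with $p_\Gamma<2$. In both cases Lemma 1.1 excludes a stationary law. ■

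# 2 RECURRENT BLOCKS WITH EXACT EXPONENTS

The last proof shows what stationarity is up against. Generically, each unit shuts its own gate on one half-axis, and some other unit must reopen it. We arrange three units in a cycle in which each is erased by its successor. Noise is isotropic until Section 2.5.

## 2.1 Specification of the block

Indices are taken modulo 3. Let

$$W_h^u=-\begin{pmatrix}\lambda_1&&\\&\lambda_2&\\&&\lambda_3\end{pmatrix}\begin{pmatrix}1&-a_1&b_1\\ b_2&1&-a_2\\-a_3&b_3&1\end{pmatrix},\qquad \lambda_i>0,\quad 0<b_i<1,\quad 1+b_i<a_i<\tfrac52 .\tag{9}$$

These matrices form an open subset of $\mathbb R^{3\times3}$, and $y_i=\lambda_i(h_i-a_ih_{i+1}+b_ih_{i-1})$. Define angles $\alpha_i=\operatorname{arccot}a_i$ and $\beta_i=\arctan b_{i+1}$, both in $(0,\pi/4)$, and set

$$\Lambda(q)=\prod_{i=1}^3\frac{\cos\big(q\alpha_i+(q-1)\beta_i\big)}{\sin^q\alpha_i\,\cos\big((q-1)\beta_i\big)},\qquad 1\le q<\bar q.\tag{10}$$

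Here $\bar q$ is the first $q>1$ at which a numerator vanishes.

**Lemma 2.1** *The exponent: There is a unique $p\in(1,\bar q)$ with $\Lambda(p)=1$. We have $\Lambda>1$ on $[1,p)$ and $\Lambda<1$ on $(p,\bar q)$. On the set (9), $p$ is continuous, is less than $4.1$, and takes every value in $(2,4.05]$.*

**Proof 2.1** The logarithm of a factor has second derivative

$$-(\alpha+\beta)^2\sec^2\big(q\alpha+(q-1)\beta\big)+\beta^2\sec^2\big((q-1)\beta\big)<0.$$

Also $\Lambda(1)=a_1a_2a_3>1$, and $\Lambda\to0$ at $\bar q$. This gives the root, the signs and continuity.

Each factor is at most $\cos(q\alpha)/\sin^q\alpha$, which decreases in $\alpha$ on the relevant range. At $\alpha=\operatorname{arccot}(5/2)$ and $q=4.1$, this ratio is less than $0.011/0.017$. Hence $p<4.1$.

Now take $a_i=a$ and $b_i\to0$, so that each factor tends to that ratio. For $a=1.2$ and $q=2$ it equals $0.44$. For $a$ near $5/2$ and $q=4.05$ it exceeds $0.029/0.019$. The parameter set is connected, so the intermediate value theorem applies. ■

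Call $h$ a *rest point* if $y_i\ge0$ for every $i$ with $h_i\ne0$. In the plane $h_{i-1}=0$ we use polar coordinates $(h_i,h_{i+1})=(r\cos\phi,r\sin\phi)$.

**Lemma 2.2** *Rest points: The rest points form four closed cones that meet only at the origin:*

$$\mathcal F_0=\{y\ge0\},\qquad \mathcal F_i=\{h_{i-1}=0,\ -\beta_i\le\phi\le\alpha_i\},\quad i=1,2,3.$$

*On $\mathcal F_i\setminus\{0\}$, $i\ge1$, we have $y_{i-1}<0$. If $h\in\mathcal F_0\setminus\{0\}$, then $k=-h$ satisfies $0<k_i\le\frac52k_{i+1}$ for all $i$.*

**Proof 2.2** In the plane $h_{i-1}=0$, the inequalities $y_i\ge0$ and $y_{i+1}\ge0$ describe $\mathcal F_i$. This wedge contains the positive half-axis of unit $i$, and negative half-axes contain no nonzero rest point. This accounts for all rest points with a zero coordinate. On $\mathcal F_i\setminus\{0\}$ we have $h_i>0$ and $h_{i+1}<h_i$, so $b_{i-1}<a_{i-1}$ gives $y_{i-1}<0$.

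Suppose $y\ge0$, and let $h_{i+1}$ be the largest coordinate. Then $a_ih_{i+1}\le(1+b_i)h_{i+1}$, which forces $h_{i+1}\le0$. So $k\ge0$, and $y_j\ge0$ gives $k_j\le a_jk_{j+1}$ for all $j$. If one coordinate of $k$ vanishes, they all do. ■

The two edges of a wedge act differently. At $\phi=-\beta_i$, unit $i+1$ starts to leak. This shuts its gate again, so the state is reflected. At $\phi=\alpha_i$, unit $i$ starts to leak. This opens its gate further, so the unit is erased and the state lands on the axis inside $\mathcal F_{i+1}$. The equation $\Lambda(p)=1$ balances one turn around the three wedges.

## 2.2 Test functions

The first function will show that $\mathcal F_0$ does not affect the exponent.

**Lemma 2.3** *A function on the solid cone: For $2<q\le4.1$ there is a function $F_0$, homogeneous of degree $q$ and smooth near $\mathcal F_0\setminus\{0\}$, such that $F_0>0$, $\Delta F_0<0$ and $\partial_jF_0<0$ there for every $j$.*

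**Proof 2.3** On the cone $0<k_i\le\frac52k_{i+1}$, consider the cyclically symmetric polynomial

$$Q(k)=18k_1k_2k_3(k_1+k_2+k_3)+\sum_i\Big(\tfrac12k_i^4-3k_i^2k_{i+1}^2-6k_ik_{i+1}^3\Big).$$

Direct differentiation gives $\Delta Q=-6|k|^2$. We claim that

$$0<\partial_iQ\le58\,k_i|k|^2.\tag{11}$$

By symmetry and homogeneity, take $i=1$ and $k=(s,1,z)$, with $0<s\le2.5$ and $0.4\le z\le2.5s$. Then

$$\partial_1Q=(18-6s)z^2+18(1+2s-s^2)z+2s^3-6s-6.$$

If $s\le2.4$, this increases in $z$. Its value at $z=0.4$ is $s(2s^2-7.2s+7.44)+4.08$, which is positive because the quadratic has no real root. If $2.4\le s\le2.5$, then $\partial_1Q\ge3z^2-4.5z+7>0$.

For the upper bound, use $18z-6\le13.5z^2$, then $z\le2.5s$, then $2z\le1+z^2$:

$$\partial_1Q\le31.5z^2+36sz+2s^3\le115sz+2s^3\le58s(s^2+1+z^2).$$

This proves (11). Euler's identity $4Q=\sum_ik_i\partial_iQ$ now gives $Q>0$ and $|\nabla Q|^2\le232|k|^2Q$. With $\gamma=q/4\le41/40$,

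$$\Delta Q^\gamma=\gamma Q^{\gamma-2}\big(Q\Delta Q+(\gamma-1)|\nabla Q|^2\big)\le\gamma Q^{\gamma-1}|k|^2(-6+5.8)<0.$$

Take $F_0(h)=Q(-h)^{q/4}$. ■

**Lemma 2.4** *Functions on the wedges: Let $q\in(1,\bar q)$ with $q\ne p$. There are functions $F_i(h_i,h_{i+1})$, homogeneous of degree $q$ and smooth and positive near $\mathcal F_i\setminus\{0\}$, with the following properties.*

- *If $q<p$, then $\Delta F_i<0$, $\partial_iF_i>0$ and $\partial_{i+1}F_i<0$ on the wedge. At $\phi=\alpha_i$ we have $F_i>F_{i+1}(h_{i+1},0)$.*
- *If $q>p$, then $\Delta F_i>0$ on the wedge, and $\partial_{i+1}F_i>0$ at $\phi=-\beta_i$. At $\phi=\alpha_i$ we have $F_i<F_{i+1}(h_{i+1},0)$.*

**Proof 2.4** The function $G_i=c_ir^q\cos(q\phi+(q-1)\beta_i)$, with $c_i>0$, is harmonic. It is positive on the wedge because $q<\bar q$. Its gradient is

$$c_iqr^{q-1}\big(\cos((q-1)(\phi+\beta_i)),\ -\sin((q-1)(\phi+\beta_i))\big).$$

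On the wedge the first component is positive. The second is negative, except at $\phi=-\beta_i$ where it vanishes.

The three ratios $G_i/G_{i+1}(h_{i+1},0)$, taken at $\phi=\alpha_i$, have product $\Lambda(q)$. Choose the $c_i$ so that each ratio equals $\Lambda(q)^{1/3}$. Then set

$$F_i=c_ir^q\big[\cos\big(q\phi+(q-1)(\beta_i\pm\eta)\big)\mp\eta^2\big],$$

with the upper signs for $q<p$ and the lower signs for $q>p$. The last term fixes the sign of the Laplacian. At $\phi=-\beta_i$,

$$\partial_{i+1}F_i=c_iqr^{q-1}\big(\mp(q-1)\eta+O(\eta^2)\big).$$

For $q<p$, the shifted angle $(q-1)(\phi+\beta_i+\eta)$ stays in $[(q-1)\eta,\pi/2)$, so this derivative is negative on the whole wedge. The remaining inequalities are strict at $\eta=0$, by Lemma 2.1, and persist for small $\eta$. ■

## 2.3 Return and escape

**Proposition 2.1** *Return: $(R_q)$ holds for $2<q<p$.*

**Proof 2.5** Put $S=h_1+h_2+h_3$ and

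$$U_0(\epsilon)=\{y_j\ge\epsilon S\text{ for all }j\},\qquad U_i=\{-\beta_i-\epsilon\le\phi\le\alpha_i+\epsilon,\ |h_{i-1}|\le\epsilon^2r\}.$$

For small $\epsilon$, the sets $U_0=U_0(\epsilon),U_1,U_2,U_3$ are conic neighborhoods of the four rest cones, and meet only at the origin. The strict differential inequalities of Lemmas 2.3 and 2.4 hold on them. Define $V=F_j$ on $U_j$ and $V=L|h|^q$ elsewhere, with $L$ so large that $V\le L|h|^q$ everywhere.

Let $h$ be large and put $w=\sqrt{|h|}$. Condition on the first input, so that $m$ is known. We show that one of two situations occurs, each of which implies (6).

*Smooth step.* Here $h\in U_j$, the ball of radius $c|h|$ around $m$ lies in $U_j$, and $F_j(m)\le F_j(h)$ up to a negligible error. Take $T=1$. Taylor's formula gives

$$EV(m+\xi)=F_j(m)+\tfrac{\nu^2}2\Delta F_j(m)+O(|h|^{q-3})\le V(h)-c|h|^{q-2}.$$

*Drop.* Here there is $T\le4$, determined by $(h,m)$, such that $V(h(T))\le(1-c)V(h)$ whenever the first $T$ noise vectors have norm at most $w$. Larger noise contributes a negligible amount, by (5) and the Cauchy–Schwarz inequality.

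*Case 1: $h$ lies in none of the $U_j$.* The direction of $h$ is bounded away from the rest points. By compactness, some unit $j$ has an open gate and $|h_j|\ge c|h|$. Thus $|m|^2\le(1-c^2)|h|^2+C$. This is a drop with $T=1$.

*Case 2: $h\in U_1$.* The sets $U_2$ and $U_3$ are treated in the same way. Gate 3 is open, so $|m_3|\le2$. Moreover,

$$\frac{y_1}{\lambda_1}=\frac{r\sin(\alpha_1-\phi)}{\sin\alpha_1}+O(\epsilon^2r),\qquad\frac{y_2}{\lambda_2}=\frac{r\sin(\phi+\beta_1)}{\cos\beta_1}+O(\epsilon^2r).$$

If $-\beta_1+\epsilon/2\le\phi\le\alpha_1-\epsilon/2$, gates 1 and 2 are shut and the step is smooth.

If $\phi<-\beta_1+\epsilon/2$, gate 1 is shut and $h_2\le m_2\le1$. When $\phi<-\beta_1-\epsilon/2$, gate 2 is open, so $|m_2|\le2$. Either way $m$ is at distance at least $c|h|$ from the complement of $U_1$. Since $\partial_2F_1<0$, the step is smooth.

If $\phi>\alpha_1-\epsilon/2$, gate 2 is shut and $-1\le m_1\le h_1$. If the angle of $m$ is at most $\alpha_1+\epsilon/2$, the step is smooth because $\partial_1F_1>0$. Otherwise, at the second step gate 1 is open and gate 2 is shut. Hence $h(2)=(0,h_2,0)+O(w)$, which lies in $U_2$. Since $|\phi-\alpha_1|\le\epsilon$, the edge inequality in Lemma 2.4 makes this a drop for small $\epsilon$.

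*Case 3: $h\in U_0$.* All coordinates of $h$ are at most $-c|h|$, so $h_j\le m_j\le1$ for every $j$. If $|m|\le\epsilon'|h|$, for a sufficiently small fixed $\epsilon'$, we have a drop with $T=1$. Assume from now on that $|m|>\epsilon'|h|$.

If $m\in U_0(\epsilon/2)$, the step is smooth, because $U_0$ is convex and $F_0$ decreases in each coordinate.

Otherwise some $y_j(m)<\epsilon S(m)/2\le-c|h|$, say for $j=3$. From the second step on, the third coordinate is $O(w)$, and the other two are bounded above by $O(w)$. At such a state, $y_2/\lambda_2\le h_2+O(w)$. So either the second coordinate is already $O(w)$, or $y_2\le-w$ and the third step erases it by (4). After that $y_1/\lambda_1=h_1+O(w)$, and the fourth step deals with the first coordinate in the same way. Thus $|h(4)|=O(w)$, which is a drop. ■

For the converse we must show that reflection is gentle. A sudden erasure at the edge $\phi=-\beta_i$ would change the exponent. The logarithmic margin in the next proof makes such erasures negligibly rare.

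**Proposition 2.2** *Escape: $(E_q)$ holds along $S=h_1+h_2+h_3$ for $p<q<\bar q$.*

**Proof 2.6** *Step 1: the test function.* Put $\ell=\ell(h)=(\log|h|)^{3/4}$. Outside a large ball, define the disjoint sets

$$Z_i=\big\{|h_{i-1}|\le\ell,\ \ h_i>\ell,\ \ y_{i+1}\ge\tfrac12\log|h|\big\}.$$

On $Z_i$ we have $-\beta_i-o(1)\le\phi<\pi/2$. Since $\beta_i<\pi/4$, it follows that $S\ge c|h|$ there.

Take the $F_i$ of Lemma 2.4, and put $M_i=(1-\kappa)F_{i+1}(1,0)\,(h_{i+1})_+^q$. Choose $\kappa>0$ so small that $M_i>F_i$ at $\phi=\alpha_i$. On $Z_i$ define

$$V=\max(F_i,M_i)\ \text{ if }\phi\le\alpha_i,\qquad V=M_i\ \text{ if }\phi>\alpha_i.$$

Put $V=0$ outside $Z=Z_1\cup Z_2\cup Z_3$. Then $V\asymp|h|^q$ on $Z$.

Fix a small $\epsilon$ with $2\epsilon<\beta_i$ and $\alpha_i+\epsilon<\pi/4$. We also require that $V=M_i$ for $\phi\ge\alpha_i-\epsilon$, and that $\partial_{i+1}F_i>0$ for $|\phi+\beta_i|\le2\epsilon$.

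*Step 2: $PV(h)\ge V(h)$ for large $h\in Z$.* Suppose $h\in Z_1$, and condition on the input. Let $\Psi$ be whichever of $F_1,M_1$ gives the value $V(h)$. If $\Psi=M_1$ then $h_2\ge c|h|$. So in either case $\Psi$ is smooth near $h$, with $\Delta\Psi\ge c|h|^{q-2}$.

The event $\mathcal E=\{|\xi|\le\ell/2\}$ fails with probability at most $Ce^{-c(\log|h|)^{3/2}}$, which is negligible. We claim that

$$\Psi(m)\ge\Psi(h)-\text{negligible},\qquad V(h')\ge\Psi(h')\ \text{ on }\mathcal E.\tag{12}$$

In all cases below $|h'|\asymp|h|$ on $\mathcal E$, so $\ell(h')/\ell(h)\to1$.

Suppose first that $\phi\le\alpha_1-\epsilon$. Gate 1 is shut and gate 3 is open. If $\phi\ge-\beta_1+\epsilon$, gate 2 is shut too, and (12) is immediate.

If instead $\phi<-\beta_1+\epsilon$, then $h_2\le-c|h|$ and $\Psi=F_1$. By (4) and the definition of $Z_1$,

$$0<m_2-h_2\asymp|h|e^{-y_2}\le|h|^{1/2}.$$

This displacement stays in the region where $\partial_2F_1>0$, which proves the first part of (12). If $y_2(h)\le\frac34\log|h|$, the displacement is at least $c|h|^{1/4}$. Whether or not that happens, $y_2(m)\ge\frac34\log|h|-O(\ell)$. Thus $h'\in Z_1$ on $\mathcal E$, which proves the second part.

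Suppose next that $\phi>\alpha_1-\epsilon$. Then $\Psi=M_1$ depends only on $h_2$, and gate 2 is shut. This proves the first part of (12). For the second part, work on $\mathcal E$.

- If $\phi\le\alpha_1+\epsilon$, gate 3 is open and $m_1\ge-1$. So either $h'\in Z_1$, where $V\ge M_1$, or $|h_1'|\le\ell(h')$.
- If $\phi>\alpha_1+\epsilon$, gate 1 is open, so $|h_1'|\le\ell(h')$.

When $|h_1'|\le\ell(h')$, we have $h'=(0,h_2,0)+O(\ell)$ and $y_3(h')\ge c|h|$. Hence $h'\in Z_2$, and $V(h')\ge F_2(h_2',h_3')\ge M_1(h')$ because $\kappa>0$. This proves (12).

The event $\mathcal E$ is rotation invariant, so Taylor's formula gives

$$EV(h')\ge E[\Psi(m+\xi);\mathcal E]\ge V(h)+c|h|^{q-2}-O(|h|^{q-3}).$$

Thus $PV\ge V$ on $\{V\ge v_0\}$ for some large $v_0$.

*Step 3: reaching a large scale.* One step from the unit ball reaches a fixed bounded subset of $\{V\ge2v_0\}$ with probability bounded below. Start there and put $\rho=\sqrt n$. Let $\zeta$ be the first time at which $V<v_0$ or $|h|\ge\rho$.

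A noise vector of norm above $3\rho$ forces a stop, so $E\zeta\le1/P(|\xi|>3\rho)$. The contribution to $EV(h(\zeta))$ from a final noise vector of norm above $4\rho$ is therefore at most

$$C\,E[|\xi|^q;|\xi|>4\rho]\,/\,P(|\xi|>3\rho)=o(1).$$

Optional stopping gives

$$2v_0\le v_0+C\rho^q\,P\big(V(h(\zeta))\ge v_0\big)+o(1).$$

So with probability at least $c\rho^{-q}$, the chain reaches a point $h\in Z$ with $|h|\ge\rho$ before returning to the unit ball.

*Step 4: persistence.* Start from such a point, and let $\zeta'$ be the first time at which $V\le V(h)/2$. Optional stopping, the Cauchy–Schwarz inequality and (5) give

$$\tfrac12V(h)\le E[V(h(2n));\zeta'>2n]\le C|h|^q\,P(\zeta'>2n)^{1/2}.$$

Hence $P(\zeta'>2n)\ge c$. Before $\zeta'$ the state is in $Z$ and has norm at least $c\rho$, so $S\ge c\sqrt n$. ■

## 2.4 The exact exponent

**Theorem 2.1** *Long Range Dependence in a three-unit GRU: Let $W_h^u$ satisfy (9), and let $p$ be the root of $\Lambda(p)=1$. Let all other weights, the input law and the level $\nu>0$ of the isotropic noise be arbitrary.*

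- *If $p<2$, there is no stationary law.*
- *If $p>2$, the memory exponent along $S=h_1+h_2+h_3$ is $p$.*

*In particular, every $H\in(1/2,1)$ is the Hurst exponent of $\tanh S(h(t))$ for some such GRU. On the nonempty open set where $p>4$, the state has finite variance, and its correlations tend to zero without being summable.*

**Proof 2.7** The first claim follows from Proposition 2.2 and Lemma 1.1. The second follows from Propositions 1.1, 2.1 and 2.2. Lemma 2.1 supplies the range of $p$. ■

## 2.5 Two units with correlated noise

The obstruction at width two in Theorem 1.1 used isotropy. With correlated noise, two units give every exponent.

**Theorem 2.2** *Exact exponent for two units: Let $d=2$, and suppose $A=-W_h^u$ has positive entries and negative determinant. Let $\varrho$ be the correlation between the two coordinates of $A\xi$, and put*

$$p=\frac{\pi}{\arccos(-\varrho)}.$$

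*If $\varrho>0$, there is no stationary law. If $\varrho<0$, the memory exponent along $S=y_1+y_2$ is $p$. As $\Sigma$ varies, the linear read-out $S(h(t))$ attains every Hurst exponent in $(1/2,1)$.*

**Proof 2.8** The rest points form the single wedge $\mathcal F=\{y\ge0\}$, whose angle after whitening is $\arccos(-\varrho)$. Slightly narrower wedges are traps. So Lemma 1.4 gives $(E_q)$ for all $q>p$, and Lemma 1.1 settles the case $\varrho>0$.

Let $2<q<q'<p$. In whitened polar coordinates centered on the bisector of $\mathcal F$, take $F=r^q\cos(q'\phi)$. It is positive on $\mathcal F\setminus\{0\}$, and its Laplacian in these coordinates is $(q^2-q'^2)F/r^2<0$.

On the edge $y_1=0$ we have $h_1>0>h_2$, because $\det A<0$. Decreasing $h_1$ crosses this edge outwards. For $q'=p$, the function $F$ vanishes on the edge and has a nonzero normal derivative. Hence $\partial_1F>0$ on the edge when $q'$ is close to $p$. The other edge is symmetric.

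Let $U$ be $\mathcal F$ widened by a small angle $\epsilon$ on each side. Put $V=F$ on $U$ and $V=L|h|^q$ elsewhere, with $L$ large, and argue as in Proof 2.5. Outside $U$ there is a drop. Inside $\mathcal F$, at angle at least $\epsilon/2$ from both edges, both gates are shut and the step is smooth.

Near the edge $y_1=0$, gate 2 is shut and $-1\le m_1\le h_1$. If $m$ is within angle $\epsilon/2$ of $\mathcal F$, the step is smooth. Otherwise gate 1 is open at the second step, which makes the first coordinate $O(w)$. The second coordinate is then bounded above by $O(w)$, and $y_2=A_{22}h_2+O(w)$. So $|h(3)|=O(w)$, which is a drop.

This proves $(R_q)$, and Proposition 1.1 applies. Finally, $A\Sigma A^\top$ can be any positive definite matrix, so $p$ takes every value in $(4,6)$. ■

# 3 EXAMPLES AND CONSEQUENCES

## 3.1 A network with arbitrarily small weights

For any $\lambda>0$, take

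$$W_h^u=\lambda\begin{pmatrix}-1&2&-0.1\\-0.1&-1&2\\2&-0.1&-1\end{pmatrix}.$$

Solving $\Lambda(p)=1$ gives $p\approx2.78$. The mutual information decays with exponent about $0.39$, and the $\tanh$ read-out has $H\approx0.81$.

If $\lambda$ and all other weights are small, the noiseless cell is a contraction on the cube, and every recurrent matrix has spectral radius below one. The spectral condition used in [1] therefore does not imply short memory once the state is noisy.

## 3.2 A language model with a prescribed Hurst exponent

Let the network emit $x(t+1)=\pm1$ with probability $\sigma(\pm2S(h(t)))$, and feed that token back as input. The differences $x(t+1)-\tanh S(h(t))$ are bounded martingale increments, so their partial sums have variance $O(n)$. For $2<p<4$, the generated sequence therefore has Hurst exponent exactly $3/2-p/4$.

## 3.3 Block size and redundancy

Consider the factorized architecture of [1], with $g$ blocks, independent input slices and isotropic noise. The blocks are then independent chains, and their mutual informations add.

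- With LSTM blocks, the network forgets exponentially for every block size and every $g$.
- With GRU blocks of size one or two, almost all weights give no stationary regime.
- With GRU blocks of the form (9) and exponents $p_1,\dots,p_g>2$, the mutual information is $t^{1-\min_jp_j/2+o(1)}$.

Replicating a block multiplies the information retained and leaves the decay exponent unchanged. The exponent is set by the geometry of the update gates inside the blocks.

## Conclusion

Gaussian noise on the state separates the two standard gated cells. An LSTM always forgets exponentially, and a GRU almost never does. Three GRU units suffice for stationary LRD on an open set of weights, with a Hurst exponent that can be computed from the update gate.

The effect requires noise added after the gate and a state that is not clipped. The exponents do not depend on the noise level, but the constants do, so under weak noise the power law may appear only at very long lags. Our results concern statistical dependence and make no claim about performance on a learning task. We have left open the borderline case $p=2$ and the exact exponent of a general wide GRU, for which Theorem 1.1 gives only a lower bound on memory.
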